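# Full Parameter-Freeness without Function Values: Radius Search with Trimmed Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

No stochastic convex optimization method can match the optimally tuned rate when both the noise level and the distance to the optimum are unknown. Grid search avoids this impossibility by comparing function values. With $T$ queries and value noise $\sigma_\ell$, it pays an ensemble error of order $\sigma_\ell/\sqrt T$.

We show that, for convex sample losses, the polynomial obstruction lies entirely in an $\tilde O(1/T)$ fraction of the data distribution. Our method uses only stochastic gradients and knows no problem parameter. It attains the tuned accelerated rate, with doubly logarithmic overhead, on the problem obtained by deleting that fraction. This holds for every Hölder exponent and for heavy-tailed noise.

For the original objective, the ensemble error then drops to $\tilde O(\sigma_\ell/T)$, although no function value is queried, and it vanishes under interpolation. We prove that the deleted fraction and this error are optimal up to logarithmic factors, and that convexity of the samples is necessary.

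## 1. Introduction

The best step size for a stochastic gradient method depends on the smoothness of the objective, the noise level, and the initial distance $d_0$ to the optimum. Parameter-free methods aim for the tuned rate without these quantities. Zhao et al. (2026) call a method *fully* parameter-free if its inputs need not satisfy any unverifiable condition, such as being an upper bound on the noise.

For convex problems, this goal meets a barrier. If both $d_0$ and the noise level are unknown, every method loses a polynomial factor on some instance (Attia and Koren, 2024; Carmon and Hinder, 2024; Khaled and Jin, 2024). The accelerated method U-DoG therefore takes a valid noise bound as input (Kreisler et al., 2024).

The alternative is to run a grid search and compare the candidates by their function values. In this way, Zhao et al. (2026) obtain accelerated and universal rates, plus an ensemble error $\tilde O(\sigma_\ell/\sqrt T)$. They ask for ensemble methods with smaller error and fewer oracle calls. Their analysis needs the value noise to be bounded by $\sigma_\ell$ on the whole space, which generally fails for least squares and logistic regression.

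We ask what can be guaranteed with neither prior knowledge nor function values. Our answer is a backward-error statement: one can always solve, at essentially the tuned rate, a problem that differs from the true one by an $\tilde O(1/T)$ fraction of the data. Our contributions are as follows; see Table 1.

- **The tuned rate on a trimmed objective.** One gradient-only method adapts simultaneously to the distance, the smoothness, the Hölder exponent, the noise level and the tail index, with high probability (Theorem 1).
- **Optimal ensemble error.** On the true objective, its additive error is $\tilde O(\sigma_\ell/T)$. The same output has guarantees for unbounded losses, and has no additive error when the minimizer is stable under trimming (Theorem 2).
- **Matching lower bounds.** The deleted fraction and the additive error are optimal up to logarithms (Theorem 3). If only the *average* loss is convex, an error of order $\sigma_\ell/\sqrt T$ is unavoidable (Theorem 4).
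- **A verifiable certificate.** We compute a bound on the trimmed optimality gap whose validity needs no smoothness assumption and no noise bound (Lemma 2).

**Table 1.** Accelerated methods with unknown $d_0$, at fixed confidence. The overhead is the factor by which $T$ is divided in the tuned rate, omitting lower-order logarithms. Here $\varrho=\max\{d_0,d_\varepsilon\}/d_\varepsilon$ for an input $d_\varepsilon$. Additive errors omit logarithms.

| Reference | Required knowledge | Queries values | Overhead | Additive error |
|---|---|---|---|---|
| Kreisler et al. (2024) | noise bound, $d_\varepsilon\le d_0$ | no | polylogarithmic | $d_0\cdot(\text{noise bound})/T$ |
| Zhao et al. (2026), Thm. 3 (smooth case) | none | yes | $\log\varrho$ | $\sigma_\ell/\sqrt T$ |
| Zhao et al. (2026), Thm. 4 | lower bound on $\ell$ | yes | $\log\varrho$ | $\sigma_\ell/\sqrt T$ |
| Zhao et al. (2026), Thm. 5 | none | yes | $\log^2\varrho$ | $\sigma_\ell/T^{1/4}$ |
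| **Theorem 1** (convex samples, trimmed) | none | no | $\log\log\varrho$ | none |
| **Theorem 2** (convex samples) | none | no | $\log\log\varrho$ | $\sigma_\ell/T$ |

**Organization.** Section 2 sets up the problem and Section 3 constructs the certificate. Section 4 gives the method and its guarantees, Section 5 gives the lower bounds, and Section 6 concludes. Proofs not given in the text are in the appendices.

## 2. Preliminaries

**Notations.** The norm is Euclidean, the initial point is the origin, and $B(r)=\{x:\|x\|\le r\}$. We use $P$ and $\mathbb E_\xi$ for a fresh sample $\xi$, and $\Pr$ and $\mathbb E$ for the randomness of a run. The symbols $C$ and $\lesssim$ hide absolute constants. For an arbitrary input $d_\varepsilon>0$, a bar denotes the maximum with $d_\varepsilon$, as in $\bar d_0=\max\{d_0,d_\varepsilon\}$.

### 2.1. Optimization Problem Setups

We minimize $\ell(x)=\mathbb E_\xi\,\ell_\xi(x)$ over $\mathbb R^d$. When minimizers exist, $x^\star$ is the one of least norm and $d_0=\|x^\star\|$.

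**Assumption 1.** Each $\ell_\xi:\mathbb R^d\to\mathbb R$ is convex. A query at $x$ draws a fresh $\xi\sim P$ and returns only $g_\xi(x)$, a jointly measurable selection of $\partial\ell_\xi(x)$. Both $\ell_\xi(x)$ and $g_\xi(x)$ are integrable, and we write $\nabla\ell(x)=\mathbb E_\xi\, g_\xi(x)$.

**Assumption 2.** For some *unknown* $\nu\in[0,1]$ and $L_\nu$, we have $\|\nabla\ell(x)-\nabla\ell(y)\|\le L_\nu\|x-y\|^\nu$ for all $x,y$. For some *unknown* $q\in(1,2]$ and every $r$,

$$\Delta_r\triangleq\sup_{x\in B(r)}\big(\mathbb E_\xi\|g_\xi(x)-\nabla\ell(x)\|^q\big)^{1/q}<\infty .$$

Bounded noise is covered by $q=2$. Our benchmark is the standard tuned rate for $m$ queries and a known radius $r$:

$$\mathcal E(r,m)\triangleq\frac{L_\nu r^{1+\nu}}{m^{(1+3\nu)/2}}+\frac{\Delta_r\,r}{m^{1-1/q}} .$$

Note that $\mathcal E(r,m)/r$ is non-decreasing in $r$, and that $\mathcal E(r,m/2)\le4\mathcal E(r,m)$.

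### 2.2. Definition of Trimmed Objectives

**Definition 1.** For a set $A$ of samples with $P(A)>0$, the *trimmed objective* is $\ell_A(x)=\mathbb E_\xi[\ell_\xi(x)\mid\xi\in A]$. The *robust distance* at level $p$ is

$$d_p\triangleq\sup_{A:\,P(A^c)\le p}\operatorname{dist}\big(0,\arg\min\ell_A\big)\in[d_0,\infty].$$

To pass between the two objectives, fix $x,u$ and let $W=\ell_\xi(x)-\ell_\xi(u)-\ell(x)+\ell(u)$. Since $W$ has mean zero,

$$\ell(x)-\ell(u)=\ell_A(x)-\ell_A(u)+\frac{\mathbb E_\xi[W\mathbf 1_{A^c}]}{P(A)}. \tag{1}$$

Moreover, $W$ is the line integral of $g_\xi-\nabla\ell$ from $u$ to $x$. For $x,u\in B(r)$ and $P(A)\ge\frac12$, the inequalities of Minkowski and Hölder give

$$\frac{|\mathbb E_\xi[W\mathbf 1_{A^c}]|}{P(A)}\le2P(A^c)^{1-1/q}\,\Delta_r\|x-u\|. \tag{2}$$

## 3. Our Certificate Framework

**Framework Overview.** The method has three steps.

1. For a radius $r$, run a base algorithm on $B(r)$. Certify its output $x$ by a bound $\ell_A(x)-\ell_A(u)\le\alpha+\beta\|u\|$, valid for all $u\in\mathbb R^d$.
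2. Bisect on $r$, moving outward only if $x$ is certified to beat every point of a smaller ball.
3. Return a convex combination of the outputs at two adjacent radii.

### 3.1. General Idea of Substitution

**An Intuitive Example.** The known lower bounds use instances such as this one. With probability $1-1/T$ the loss is $|x-R|$, and otherwise it is $2T|x|$. The minimizer is $0$. With constant probability, however, the algorithm sees only $|x-R|$ and should move to $R$. That answer is exactly right once the rare samples are deleted.

Extending this observation to all problems meets a difficulty. Let $x=\sum_tw_ty_t$ be a convex combination of $n$ query points. The classical accuracy certificate (Nemirovski et al., 2010) is

$$\ell_\xi(x)-\ell_\xi(u)\le\sum_tw_t\langle g_\xi(y_t),y_t-u\rangle .$$

Observations cannot exclude huge gradients at $y_t$ on a set of mass $1/n$. These sets may differ from point to point, and their union may be the whole sample space. The next lemma shows that we need to delete only the exceptional set of the single point $x$.

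**Lemma 1 (Substitution).** *Let $f$ be convex, let $x=\sum_{t=1}^nw_ty_t$ be a convex combination, and let $v_t\in\partial f(y_t)$ and $v\in\partial f(x)$. For every $I\subseteq\{1,\dots,n\}$ and every $u$,*

$$f(x)-f(u)\le\sum_{t\in I}w_t\langle v_t,y_t-u\rangle+\sum_{t\notin I}w_t\langle v,y_t-u\rangle .$$

*Proof.* For $t\in I$, the subgradient inequalities at $x$ and at $y_t$ give

$$f(x)-f(u)\le\langle v,x-y_t\rangle+\langle v_t,y_t-u\rangle .$$

For $t\notin I$, the subgradient inequality at $x$ gives the same bound with $v$ in place of $v_t$. Average with weights $w_t$ and use $\sum_tw_t(x-y_t)=0$. ∎

We apply the lemma to each $\ell_\xi$, with a set $I$ that depends on $\xi$.

### 3.2. A Certificate without Noise Bounds

> **Algorithm 1: Certify**
>
> **Input:** a radius $r$; integers $\Lambda\ge1$, $m\ge100$ and $n=\Lambda m$; points $y_1,\dots,y_n\in B(r)$; probability weights $w_t\le3/n$.
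>
> 1. Set $x=\sum_{t\le n}w_ty_t$. Query a gradient $c_0$ at $x$ and a gradient $c_t$ at each $y_t$. For $n<t\le2n$, set $y_t=x$ and $c_t=c_0$.
> 2. Query $g'_t$ at $y_t$ for $1\le t\le2n$, and set
> $$H=\inf\Big\{h>0:\ \sum_{t=1}^{2n}\min\{\|g_t'-c_t\|^2/h^2,\,1\}\le\Lambda\Big\}.$$
> 3. Query $g''_t$ at $y_t$ for $1\le t\le n$. Set $\hat g_t=g_t''$ if $\|g_t''-c_t\|\le H$, and $\hat g_t=c_t$ otherwise.
> 4. Let $U$ be the sum of the $4\Lambda$ largest values of $w_t\|c_t-c_0\|$ over $t\le n$. Set $\eta=140H/m+2U$ and
> $$\alpha=\sum_{t\le n}w_t\langle\hat g_t,y_t\rangle+\eta r,\qquad\beta=\Big\|\sum_{t\le n}w_t\hat g_t\Big\|+\eta .$$
>
> **Output:** the point $x$, the function $\psi(\rho)=\alpha+\beta\rho$, and the set $K=\{\xi:\|g_\xi(x)-c_0\|\le H\}$.

We call the output *valid* if $P(K^c)\le4/m$ and, for every $A\subseteq K$ with $P(A^c)\le50/m$,

$$\ell_A(x)-\ell_A(u)\le\psi(\|u\|)\qquad\text{for all }u\in\mathbb R^d. \tag{3}$$

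Allowing subsets of $K$ will let us use two certificates on one trimmed objective.

**Lemma 2 (Validity).** *Under Assumption 1 alone, the output of Algorithm 1 is valid with probability at least $1-5e^{-\Lambda}$.*

The proof is in Appendix A.

## 4. Parameter-Free Convex Optimization

**Base Algorithm.** We use a scale-free version of UniXGrad (Kavis et al., 2019) with weights proportional to $t^2$, stated as Algorithm 3 in Appendix B.1. These weights make the certificate itself converge at the accelerated rate, with no logarithmic loss.

**Lemma 3.** *Under Assumptions 1 and 2, Algorithm 3 makes $2n$ queries and returns points $y_t\in B(r)$ and probability weights $w_t\le3/n$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C\mathcal E(r,n)$ such that*

$$\max_{u\in B(r)}\sum_{t=1}^nw_t\langle\nabla\ell(y_t),y_t-u\rangle\le Z,\qquad\max_{t\le n}\ w_t\Big(\ell(y_t)-\min_{B(r)}\ell\Big)\le\frac Zn .$$

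A *probe* with parameters $(r,m,\Lambda)$ runs Algorithm 3 with $n=\Lambda m$, followed by Algorithm 1. It does so $\Lambda$ times independently and keeps the output with the smallest $\psi(r)$.

**Lemma 4 (Tightness).** *Under Assumptions 1 and 2, a probe makes at most $7\Lambda^2m$ queries. With probability at least $1-6e^{-\Lambda/2}$, its output is valid and satisfies $\psi(r)\le C\mathcal E(r,m)$.*

**Algorithms and Convergence Rates.** The search runs over the radii $r_k=(4/3)^kd_\varepsilon$ in phases $s=1,\dots,S$, where $S=\lceil\log_2(4T)\rceil$. Phase $s$ uses

$$\Lambda_s=\Big\lceil2\ln\frac{6(s+1)^3}{\delta}\Big\rceil,\qquad\kappa_s=21\,s\log_2^2(s+1)\,\Lambda_s^2,\qquad m_s=\lfloor T/\kappa_s\rfloor .$$

Write $(x_k,\psi_k,K_k)$ for the output of the probe at radius $r_k$. Index $k$ *passes* if $\psi_k(r_{k-1})<0$, and *fails* otherwise.

> **Algorithm 2: Radius Search**
>
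> **Input:** a budget $T$, a confidence level $\delta\in(0,1)$, and any $d_\varepsilon>0$.
>
> 1. For $s=1,\dots,S$, probe index $2^s$ with $(m_s,\Lambda_s)$. Stop at the first failure.
> 2. If nothing fails, set $k=2^S$. Otherwise bisect between $2^{s-1}$ and $2^s$ (between $0$ and $2$ if $s=1$), probing with $(m_s,\Lambda_s)$. This yields a failing index $k$ such that $k=1$ or $k-1$ passes.
> 3. Set $R=r_k$. If nothing failed or $k=1$, return $x^{\rm out}=x_k$ and $A=K_k$.
> 4. Otherwise set $b_-=-\psi_{k-1}(R/2)$, $b_+=\max\{\psi_k(R/2),0\}$ and $\theta=b_+/(b_-+b_+)$. Return
> $$x^{\rm out}=\theta x_{k-1}+(1-\theta)x_k,\qquad A=K_{k-1}\cap K_k .$$

For $\rho\ge d_\varepsilon$, define

$$s(\rho)=\big\lceil\log_2\log_{4/3}(2\rho/d_\varepsilon)\big\rceil,\qquad\kappa(\rho)=\kappa_{s(\rho)},\qquad\operatorname{Rate}(\rho)=\mathcal E\big(2\rho,\ T/\kappa(\rho)\big).$$

Finally, set $p=16\kappa_S/T=\tilde O(1/T)$ and $d_{\max}=r_{2^S-1}\ge2^Td_\varepsilon$.

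**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $T\ge100\kappa_S$. Algorithm 2 makes at most $T$ gradient queries. With probability at least $1-\delta$, we have $P(A^c)\le p$, and the following hold.*

*(i) For every $\rho\in[d_\varepsilon,d_{\max}]$,*

$$\ell_A(x^{\rm out})-\min_{B(\rho)}\ell_A\le C\operatorname{Rate}(\rho).$$

*(ii) If also $\rho\ge R/2$, the same bound holds with $\ell$ in place of $\ell_A$.*

*(iii) If $R>2d_\varepsilon$, then $\ell_A$ has no global minimizer in $B(R/2)$.*

The proof is in Appendix B.3. For an $L$-smooth objective with finite variance,

$$\operatorname{Rate}(\bar d_0)=O\Big(\frac{\kappa^2L\bar d_0^{\,2}}{T^2}+\frac{\sqrt\kappa\,\Delta_{2\bar d_0}\bar d_0}{\sqrt T}\Big),\qquad\kappa=\kappa(\bar d_0).$$

The overhead $\kappa$ does not depend on $T$. For fixed $\delta$, it is $\log\log(4\bar d_0/d_\varepsilon)$ up to triply logarithmic factors.

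**Remark 1.** The condition $T\ge100\kappa_S$ involves only $T$ and $\delta$, so the user can check it. The cap $d_{\max}$ follows the self-bounding argument of Zhao et al. (2026, Theorem 5). If $d_0>d_{\max}$, then $\|x^{\rm out}\|\le\frac43d_0$, so our error is $O(L_\nu d_0^{1+\nu})$. Their bounds are no smaller in this regime, because $\log(d_0/d_\varepsilon)\gtrsim T$.

### 4.1. Sharper Guarantees for the True Objective

Let $G(x)=\ell(x)-\ell(x^\star)$. The algorithm does not know which of the conditions below holds.

**Theorem 2.** *Suppose that $d_0\le d_{\max}$. On the event of Theorem 1, all of the following hold.*

*(a) If $|\ell_\xi(x)-\ell(x)|\le\sigma_\ell$ almost surely for each $x$, then*

$$G(x^{\rm out})\le C\operatorname{Rate}(\bar d_0)+4p\,\sigma_\ell .$$

*(b) If $\operatorname{Var}[\ell_\xi(x)-\ell_\xi(x^\star)]\le V_0+V_1G(x)+V_2G(x)^2$ for each $x$, and $pV_2\le1/64$, then*

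$$G(x^{\rm out})\le C\big(\operatorname{Rate}(\bar d_0)+\sqrt{pV_0}+pV_1\big).$$

*(c) If $d_p\le d_{\max}$, then $G(x^{\rm out})\le C\operatorname{Rate}(\bar d_p)$. In particular, if $x^\star$ minimizes almost every $\ell_\xi$, then $G(x^{\rm out})\le C\operatorname{Rate}(\bar d_0)$.*

*(d) If the losses are non-negative, then for every $M>0$,*

$$\mathbb E_\xi\min\{\ell_\xi(x^{\rm out}),M\}\le\ell(x^\star)+C\operatorname{Rate}(\bar d_0)+pM .$$

The proof is in Appendix B.4.

**Remark 2.** The variance condition in Lemma 1 of Zhao et al. (2026) implies the condition in (b), with constants $(4V_0,2V_1,0)$. Unlike that lemma, (b) needs no bound $\sigma_\ell$.

For example, take $\ell_\xi(x)=(\langle a,x\rangle-b)^2$ with $\mathbb E_\xi\langle a,h\rangle^4\le c^2(\mathbb E_\xi\langle a,h\rangle^2)^2$ for all $h$, and let $e=b-\langle a,x^\star\rangle$. Expanding the square shows that the condition holds with $V_0=0$, $V_1=8c(\mathbb E_\xi e^4)^{1/2}$ and $V_2=2c^2$.

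**Remark 3.** By (c), the impossibility results disappear once $d_0$ is replaced by the robust distance $d_p$. If the minimizer is unique, (1) and (2) imply $d_p\to d_0$ as $p\to0$. Each such problem is therefore solved with no additive term for all large $T$. Part (d) with $M=1$ bounds the classification error under the hinge loss, with no condition on the value noise.

### 4.2. Discussions of Our Results

**Comparison with Zhao et al. (2026).** For convex samples, we remove the function value oracle, the bounded-noise assumptions, the input $L_\varepsilon$, and the known lower bound on $\ell$. The overhead improves from logarithmic to doubly logarithmic, and the ensemble error from $T^{-1/2}$ to $T^{-1}$.

Two points go the other way. Their method does not need convex samples, and Theorem 4 shows that its ensemble error is near-optimal in that generality. Also, our $T^{-2}$ term carries a factor $\log^4(1/\delta)$ that theirs does not. Our constants are large and have not been optimized.

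**Comparison with Kreisler et al. (2026).** This is the closest work in spirit. It also traces the impossibility to rare samples. Building on the selection rule of Lawrence et al. (2025), it removes their effect by clipping predictions.

It assumes a Lipschitz loss composed with a model, evaluates the model and the loss, and returns a modified predictor with a non-accelerated rate. Its selection step does not need convex samples. We assume no such composition, use only gradients, and return a point of $\mathbb R^d$ with an accelerated and universal rate.

**Other Related Work.** The accelerated method of Ji and Lan (2026) adapts to smoothness and noise, but its sample complexity depends polynomially on the ratio between the initial distance and a user-chosen scale. For first-order methods, a factor $\sqrt{\log\log\varrho}$ is necessary even with a known gradient bound (Carmon and Hinder, 2024, Theorem 2). Our factor $\sqrt\kappa$ has this order up to triple logarithms.

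**Methodology.** Several ingredients come from earlier work.

- Bisection inside doubly exponential brackets is due to Carmon and Hinder (2022).
- Nazin et al. (2019) build confidence bounds from truncated gradients when the noise level is known.
- The rule defining $H$ is of the type used in tuning-free Huber estimation (Wang et al., 2021).
- Lemma 3 follows Kavis et al. (2019) and Cutkosky (2019). Its extension to heavy tails uses an observation made for AdaGrad by Liu (2025).
- Trimmed benchmarks appear in mean estimation (Dang et al., 2023) and online learning (van Erven et al., 2021).

The new steps are the substitution argument, the resulting certificate for a single trimmed objective, and the combination of two certificates in place of model selection.

## 5. Lower Bounds

Both results use one-dimensional smooth convex objectives with bounded gradient noise. Here $\mathcal E$ is evaluated with $\nu=1$ and $q=2$. Fix $\sigma,d_\varepsilon>0$ and $T\ge2$. The proofs are in Appendix C.

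**Theorem 3.** *Let $\delta\in(0,\frac12)$, and suppose that $\lambda\triangleq\frac1{2T}\ln\frac1{2\delta}\le\frac12$. Consider any algorithm that sees $T$ sample functions in full. There is a problem with convex samples, value noise at most $\sigma$, and $\mathcal E(2\bar d_{\lambda/4},T)\le C\sigma/T^2$, on which, with probability at least $\delta$,*

$$\ell_A(x^{\rm out})-\min\ell_A\ge\frac{\lambda\sigma}{20}\qquad\text{for every }A\text{ with }P(A^c)\le\lambda/4 .$$

*This problem satisfies the variance condition of Theorem 2(b) with $V_0=\lambda\sigma^2$ and $V_1=V_2=0$.*

Thus $p$ must have order at least $\log(1/\delta)/T$ in Theorems 1 and 2(c). Taking $A$ to be the whole sample space shows that the terms $\sigma_\ell/T$ and $\sqrt{V_0/T}$ are also necessary. These conclusions persist if the tuned rate is multiplied by any factor $o(T)$. The proof adapts the rare-event construction of Attia and Koren (2024) and Carmon and Hinder (2024) so that the value noise is bounded.

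**Theorem 4.** *Consider any algorithm that makes $T$ queries, each returning $(\ell_\xi(x),\ell_\xi'(x))$ for a fresh $\xi$. There is a problem with a convex objective, continuously differentiable but possibly non-convex samples, value noise at most $\sigma$, and $\mathcal E(2\bar d_0,T)\le C\sigma/T^2$, on which*

$$\Pr\Big[G(x^{\rm out})\ge\frac{\sigma}{160\sqrt T}\Big]\ge\frac13 .$$

Up to logarithms, the optimal ensemble error is therefore $\sigma_\ell/T$ for convex samples and $\sigma_\ell/\sqrt T$ in general.

## 6. Conclusion

For convex losses, the polynomial price of full parameter-freeness comes from the sensitivity of the problem to deleting about $1/T$ of its data. One gradient-only method isolates this sensitivity and otherwise attains the tuned rate with doubly logarithmic overhead. Two quantitative questions remain. The deleted mass exceeds its lower bound by a factor of roughly $\log T\log(1/\delta)$, and the dependence of the accelerated term on $\delta$ may be improvable.

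## A. Omitted Details for Section 3

*Proof of Lemma 2.* Condition on the points $y_t$ and the centers $c_t$. Define

$$D_t(\xi)=g_\xi(y_t)-c_t,\qquad O_t=\{\xi:\|D_t(\xi)\|>H\},\qquad\bar D_t=D_t\mathbf 1_{O_t^c}.$$

**The Threshold.** For $h>0$, let

$$F(h)=\sum_{t=1}^{2n}\mathbb E_\xi\min\{\|D_t\|^2/h^2,1\},$$

and set $F(0)=\sum_{t=1}^{2n}P(D_t\ne0)$. This function is continuous, non-increasing, and tends to zero at infinity. We claim that $F(H)\le4\Lambda$ with probability at least $1-e^{-\Lambda}$.

The claim is immediate if $F(0)\le4\Lambda$. Otherwise choose $h_*>0$ with $F(h_*)=4\Lambda$. If $H<h_*$, then

$$X\triangleq\sum_{t=1}^{2n}\min\{\|g_t'-c_t\|^2/h_*^2,1\}\le\Lambda .$$

The summands are independent and lie in $[0,1]$, and $\mathbb EX=4\Lambda$. Hence

$$\Pr[X\le\Lambda]\le e^\Lambda\,\mathbb Ee^{-X}\le e^{\Lambda-4(1-1/e)\Lambda}\le e^{-\Lambda},$$

which proves the claim. When $F(H)\le4\Lambda$, we have

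$$\sum_{t=1}^{2n}P(O_t)\le4\Lambda,\qquad\sum_{t=1}^n\mathbb E_\xi\|\bar D_t\|^2\le4\Lambda H^2. \tag{4}$$

Since $O_t=K^c$ for $t>n$, this gives $P(K^c)\le4/m$. From now on, sums run over $1\le t\le n$.

**The Truncated Means.** Condition also on a value of $H$ satisfying (4). The vectors $X_t=w_t(\hat g_t-c_t-\mathbb E_\xi\bar D_t)$ are independent and centered. They satisfy $\|X_t\|\le6H/n$ and $\sum_t\mathbb E\|X_t\|^2\le36\Lambda H^2/n^2$. The scalars $\langle X_t,y_t\rangle/r$ obey the same bounds.

Apply Lemma 5 to both sums with $z=13H/m$; the case $H=0$ is trivial. With probability at least $1-4e^{-\Lambda}$,

$$\Big|\sum_tw_t\langle\hat g_t-c_t-\mathbb E_\xi\bar D_t,\ y_t-u\rangle\Big|\le\frac{13H}m(r+\|u\|)\quad\text{for all }u. \tag{5}$$

Let $\mathcal G$ be the event that (4) and (5) both hold. Then $\Pr[\mathcal G]\ge1-5e^{-\Lambda}$.

**Substitution.** For $\xi\in K$, we have $\|g_\xi(x)-c_t\|\le H+\|c_t-c_0\|$. Lemma 1 with $I=\{t:\xi\notin O_t\}$ therefore gives

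$$\ell_\xi(x)-\ell_\xi(u)\le\sum_tw_t\langle c_t+\bar D_t(\xi),y_t-u\rangle+(r+\|u\|)\sum_tw_t\mathbf 1_{O_t}(\xi)\big(H+\|c_t-c_0\|\big).$$

Assume $\mathcal G$, and average this inequality over a set $A\subseteq K$ with $P(A^c)\le50/m\le\frac12$. Since $\|\bar D_t\|\le H$,

$$\big\|\mathbb E_\xi[\bar D_t\mid A]-\mathbb E_\xi\bar D_t\big\|\le2HP(A^c)\le100H/m .$$

The numbers $P(O_t)$ lie in $[0,1]$ and sum to at most $4\Lambda$. Also $P(O_t\mid A)\le2P(O_t)$. Thus

$$\sum_tw_tP(O_t\mid A)\big(H+\|c_t-c_0\|\big)\le24H/m+2U .$$

Combining these bounds with (5),

$$\ell_A(x)-\ell_A(u)\le\sum_tw_t\langle\hat g_t,y_t-u\rangle+\Big(\frac{137H}m+2U\Big)(r+\|u\|)\le\alpha+\beta\|u\|.\qquad∎$$

## B. Omitted Details for Section 4

### B.1. Proof of Lemma 3

Let $a_t=t^2$ and $a_{1:t}=\sum_{i\le t}a_i\ge t^3/3$.

> **Algorithm 3: Base Algorithm on $B(r)$**
>
> Set $y_0=\hat z_1=0$ and $Q_0=0$. For $t=1,\dots,n$, with $h_t=Q_{t-1}/r$:
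>
> 1. Query $\tilde g_t$ at $\tilde y_t=(a_{1:t-1}y_{t-1}+a_t\hat z_t)/a_{1:t}$.
> 2. Choose $z_t\in\arg\min_{z\in B(r)}\ a_t\langle\tilde g_t,z\rangle+\frac{h_t}2\|z-\hat z_t\|^2$.
> 3. Query $g_t$ at $y_t=(a_{1:t-1}y_{t-1}+a_tz_t)/a_{1:t}$.
> 4. Choose $\hat z_{t+1}\in\arg\min_{z\in B(r)}\ a_t\langle g_t,z\rangle+\frac{h_t}2\|z-\hat z_t\|^2$.
> 5. Set $e_t=a_t\|g_t-\tilde g_t\|$ and $Q_t=(Q_{t-1}^2+e_t^2)^{1/2}$.
>
> **Output:** the points $y_1,\dots,y_n$ and the weights $w_t=a_t/a_{1:n}$.

**Regret for the Observed Gradients.** Let $\mu_i=\|z_i-\hat z_i\|$ and $\mu_i'=\|z_i-\hat z_{i+1}\|$. For $u\in B(r)$, the optimality conditions in steps 2 and 4 give

$$a_i\langle g_i,z_i-u\rangle\le e_i\mu_i'+\frac{h_i}2\big(\|u-\hat z_i\|^2-\|u-\hat z_{i+1}\|^2\big)-\frac{h_i}2(\mu_i^2+\mu_i'^2).$$

This also holds when $h_i=0$. Sum over $i\le t$. The middle terms contribute at most $2rQ_t$. Replacing $h_i$ by $h_{i+1}=Q_i/r$ in the last term costs at most $4rQ_t$ in total. Finally,

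$$e_i\mu_i'-\frac{h_{i+1}}2\mu_i'^2\le\frac{re_i^2}{2Q_i}\le r(Q_i-Q_{i-1}),$$

with the convention $0/0=0$. Therefore

$$\sum_{i\le t}a_i\langle g_i,z_i-u\rangle\le7rQ_t-\frac1{2r}\sum_{i\le t}Q_i\mu_i^2. \tag{6}$$

Write $\zeta_i=g_i-\nabla\ell(y_i)$, $\tilde\zeta_i=\tilde g_i-\nabla\ell(\tilde y_i)$ and $N^2=\sum_{i\le n}(\|\zeta_i\|^2+\|\tilde\zeta_i\|^2)$. We claim that the right side of (6) is at most

$$C\big(L_\nu r^{1+\nu}t^{(5-3\nu)/2}+rt^2N\big).$$

We may assume $Q_t>0$. Let $j$ be the first index with $Q_j\ge Q_t/2$, and let $\omega=\sum_{i=j}^t\mu_i^2$. If $\omega\ge28r^2$, the right side of (6) is non-positive.

Suppose instead that $\omega<28r^2$. Since $\|y_i-\tilde y_i\|\le3\mu_i/i$, for $i\le t$ we have

$$e_i\le3L_\nu t^{2-\nu}\mu_i^\nu+t^2\|\zeta_i-\tilde\zeta_i\| .$$

Also $\frac34Q_t^2\le\sum_{i=j}^te_i^2$ and $\sum_{i=j}^t\mu_i^{2\nu}\le t^{1-\nu}\omega^\nu$. Hence $Q_t\lesssim L_\nu r^\nu t^{(5-3\nu)/2}+t^2N$, which proves the claim.

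**Regret for the True Gradients.** Define

$$\mathrm{Reg}_t=\max_{u\in B(r)}\sum_{i\le t}a_i\langle\nabla\ell(y_i),z_i-u\rangle,\qquad\mathcal M=\max_{t\le n}\Big|\sum_{i\le t}\langle\zeta_i,z_i\rangle\Big|+r\max_{t\le n}\Big\|\sum_{i\le t}\zeta_i\Big\| .$$

Summation by parts gives $|\sum_{i\le t}a_i\langle\zeta_i,z_i-u\rangle|\le2t^2\mathcal M$ for $u\in B(r)$. Consequently, for all $t\le n$,

$$\mathrm{Reg}_t\le tn^2Z_0,\qquad Z_0\triangleq C\Big(\frac{L_\nu r^{1+\nu}}{n^{(1+3\nu)/2}}+\frac{rN+\mathcal M}n\Big).$$

The $\ell_2$ norm is at most the $\ell_q$ norm, so Jensen's inequality gives $\mathbb EN\le(2n)^{1/q}\Delta_r$. Since $z_i$ is fixed before $g_i$ is drawn, Lemma 6 gives $\mathbb E\mathcal M\lesssim r\,\mathbb EN$. Thus $\mathbb EZ_0\lesssim\mathcal E(r,n)$.

**From Regret to the Certificate.** Let $\gamma_i=\ell(y_i)-\min_{B(r)}\ell\ge0$. The identity $a_i(y_i-z_i)=a_{1:i-1}(y_{i-1}-y_i)$ and convexity imply

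$$a_i\langle\nabla\ell(y_i),y_i-z_i\rangle\le a_{1:i-1}(\gamma_{i-1}-\gamma_i).$$

Summing, and using convexity once more for the first inequality below,

$$\sum_{i\le t}a_i\gamma_i\le\max_{u\in B(r)}\sum_{i\le t}a_i\langle\nabla\ell(y_i),y_i-u\rangle\le\mathrm{Reg}_t+\sum_{i\le t}a_i\gamma_i-a_{1:t}\gamma_t .$$

Comparing the two ends gives $a_t\gamma_t\le3\,\mathrm{Reg}_t/t\le3n^2Z_0$. The middle expression at $t=n$ is then at most $4n^3Z_0$. Dividing by $a_{1:n}\ge n^3/3$ proves the lemma with $Z=12Z_0$. ∎

### B.2. Proof of Lemma 4

One repetition uses $6n+1\le7\Lambda m$ queries. Consider one repetition, with the notation of Appendix A. We have

$$\psi(r)=\max_{u\in B(r)}\sum_tw_t\langle\hat g_t,y_t-u\rangle+2\eta r,\qquad\nabla\ell(y_t)=c_t+\mathbb E_\xi\bar D_t+\mathbb E_\xi[D_t\mathbf 1_{O_t}].$$

On $\mathcal G$, Hölder's inequality and (4) give

$$\frac1n\sum_t\mathbb E_\xi\big[\|D_t\|\mathbf 1_{O_t}\big]\le\Theta\triangleq\frac{(4\Lambda)^{1-1/q}}n\Big(\sum_t\mathbb E_\xi\|D_t\|^q\Big)^{1/q}.$$

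By Lemma 3 and (5), it follows that on $\mathcal G$,

$$\psi(r)\le Y\triangleq Z+Cr\,(H/m+\Theta+U).$$

We show that $\mathbb EY\lesssim\mathcal E(r,m)$.

**The Terms $H$ and $\Theta$.** The difference of two independent gradients at one point of $B(r)$ has $L_q$ norm at most $2\Delta_r$. Hence $\mathbb E\Theta\lesssim\Delta_rm^{1/q-1}$. Since $\min\{z^2,1\}\le z^q$ for $z\ge0$,

$$H^q\le\frac1\Lambda\sum_{t=1}^{2n}\|g_t'-c_t\|^q .$$

Thus $\mathbb EH/m\lesssim\Delta_rm^{1/q-1}$ as well.

**The Term $U$.** The triangle inequality and Hölder's inequality give

$$U\le\frac{3(4\Lambda)^{1-1/q}}n\Big(\sum_t\|c_t-\nabla\ell(y_t)\|^q\Big)^{1/q}+\frac{12}m\|c_0-\nabla\ell(x)\|+4\Lambda\max_tw_t\|\nabla\ell(y_t)-\nabla\ell(x)\| .$$

The first two terms have expectation $\lesssim\Delta_rm^{1/q-1}$.

For the third, let $y^*$ minimize $\ell$ on $B(r)$. Choose $v^*\in\partial\ell(y^*)$ with $\langle v^*,y-y^*\rangle\ge0$ for all $y\in B(r)$. For such $y$, any unit vector $e$ and any $h>0$,

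$$\ell(y^*)-h\langle v^*,e\rangle\le\ell(y-he)\le\ell(y)-h\langle\nabla\ell(y),e\rangle+L_\nu h^{1+\nu}.$$

Maximizing over $e$ gives

$$h\|\nabla\ell(y)-v^*\|\le\ell(y)-\ell(y^*)+L_\nu h^{1+\nu}.$$

Apply this with $h=r/m$ at $y_t$ and at $x$. By Lemma 3, $nw_t(\ell(y_t)-\ell(y^*))\le Z$, and by convexity $\ell(x)-\ell(y^*)\le Z$. Since $r\Lambda=nh$ and $nw_t\le3$,

$$r\Lambda w_t\|\nabla\ell(y_t)-\nabla\ell(x)\|\le4Z+6L_\nu(r/m)^{1+\nu}.$$

Because $1+\nu\ge(1+3\nu)/2$, we conclude that $\mathbb EY\le C\mathcal E(r,m)$.

**Repetition.** By Markov's inequality, all $\Lambda$ repetitions have $Y>eC\mathcal E(r,m)$ with probability at most $e^{-\Lambda}$. The event $\mathcal G$ fails in some repetition with probability at most $5\Lambda e^{-\Lambda}$. The sum of these probabilities is at most $6e^{-\Lambda/2}$. Outside both events, the selected output is valid and satisfies the stated bound. ∎

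### B.3. Proof of Theorem 1

**Budget and Confidence.** A probe in phase $s$ costs at most $T/(3s\log_2^2(s+1))$ queries. Each phase makes one probe, and the last phase makes at most $s$ more. Since $\sum_{s\ge1}1/(s\log_2^2(s+1))<2$, the total is at most $T$.

Given the past, a probe in phase $s$ violates the conclusion of Lemma 4 with probability at most $\delta/(s+1)^3$. The total failure probability is at most $\delta\sum_{s\ge1}(s+1)^{-2}\le\delta$. We assume from now on that no violation occurs.

**The Retained Set.** For all $s$, we have $\Lambda_s\ge8$ and $\Lambda_{s+1}\le\Lambda_s+3$. Hence

$$\kappa_{s+1}/\kappa_s\le2(\log_23)^2(11/8)^2\le9.5 .$$

Since $m_S\ge100$, this gives $m_{s+1}\le m_s\le10m_{s+1}$ for $s<S$.

Now let $s$ be the last phase and $m=m_s$. Each certificate used in the output comes from phase $s$ or $s-1$. If two are used, their parameters are $m$ and some $m'\in[m,10m]$, so

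$$P(A^c)\le\frac4m+\frac4{m'}\le\min\Big\{\frac8m,\frac{44}{m'}\Big\}.$$

In all cases $P(A^c)\le8/m\le p$, and (3) applies to $A$ for each certificate used.

Suppose that $\rho\ge\max\{d_\varepsilon,R/2\}$. Then $k\le\log_{4/3}(2\rho/d_\varepsilon)$. Either $s=1$ or $k>2^{s-1}$, so $s\le s(\rho)$ and $m\ge T/(2\kappa(\rho))$. Therefore

$$\frac{2\rho}R\,\mathcal E(R,m)\le\mathcal E(2\rho,m)\le4\operatorname{Rate}(\rho). \tag{7}$$

**Case of No Failure.** Here $\psi_k(d_{\max})<0$ and $d_{\max}=3R/4$. By (3), $\ell_A(x^{\rm out})<\ell_A(u)$ for all $u\in B(d_{\max})$. This proves (i) and (iii).

In the remaining cases index $k$ fails. Let $\Gamma=\psi_k(R)\le C\mathcal E(R,m)$. Since $\psi_k(3R/4)\ge0$, the slope of $\psi_k$ satisfies

$$0\le\beta_k\le4\Gamma/R .$$

**Case of $k=1$.** Here $R=\frac43d_\varepsilon\le2\rho$, so $\psi_1(\rho)\le\Gamma+\beta_1\rho\le6\Gamma\rho/R$. Now (3) and (7) give (i), and (iii) is vacuous.

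**Case of $k\ge2$.** Index $k-1$ passes, so $\psi_{k-1}(9R/16)<0$. Together with (3), this proves (iii). It also shows that $b_->\beta_{k-1}R/16\ge0$, so $\theta$ is well defined.

Let $\psi=\theta\psi_{k-1}+(1-\theta)\psi_k$. Convexity of $\ell_A$ and (3) give

$$\ell_A(x^{\rm out})-\ell_A(u)\le\psi(\|u\|)\qquad\text{for all }u .$$

By the choice of $\theta$, we have $\psi(R/2)\le-\theta b_-+(1-\theta)b_+=0$. Moreover, $\theta b_-\le b_+\le\Gamma$. The slope of $\psi$ is therefore non-negative and at most

$$\frac{16\,\theta b_-}R+\frac{4\Gamma}R\le\frac{20\Gamma}R .$$

Thus $\psi(\rho)\le0$ for $\rho\le R/2$, and $\psi(\rho)\le20\Gamma\rho/R$ for $\rho\ge R/2$. With (7), this proves (i).

**The True Objective.** In every case $\|x^{\rm out}\|\le R$. If $\rho\ge R/2$ and $u\in B(\rho)$, then (2) bounds the last term of (1) by

$$6(8/m)^{1-1/q}\Delta_{2\rho}\,\rho\lesssim\mathcal E(2\rho,m).$$

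Now (i) and (7) give (ii). ∎

### B.4. Proof of Theorem 2

Apply (1) with $x=x^{\rm out}$ and $u=x^\star$, and Theorem 1(i) with $\rho=\bar d_0$. Writing $G=G(x^{\rm out})$,

$$G\le C\operatorname{Rate}(\bar d_0)+2\,\mathbb E_\xi\big[|W|\mathbf 1_{A^c}\big].$$

For (a), use $|W|\le2\sigma_\ell$.

For (b), the Cauchy–Schwarz inequality bounds the last term by

$$2\sqrt{p(V_0+V_1G+V_2G^2)}\le2\sqrt{pV_0}+\Big(4pV_1+\frac G4\Big)+\frac G4 .$$

Rearranging gives the claim.

For (c), Theorem 1(iii) implies $R\le2\bar d_p$. Apply Theorem 1(ii) with $\rho=\bar d_p\ge d_0$. Under interpolation, $x^\star$ minimizes every trimmed objective, so $d_p=d_0$.

For (d), the left side is at most $P(A)\ell_A(x^{\rm out})+pM$. Non-negativity gives $P(A)\ell_A(x^\star)\le\ell(x^\star)$, and Theorem 1(i) completes the proof. ∎

## C. Omitted Details for Section 5

By rescaling $x$, assume that $d_\varepsilon=\varepsilon\triangleq T^{-3}\le\frac18$. Let $\chi(0)=0$ and $\chi'(x)=\min\{\max\{x,0\},1\}$. For $\lambda\in(0,\frac12]$, define the convex functions

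$$f_0(x)=\chi(x-2)-\frac{\lambda x}2,\qquad f_1(x)=\varepsilon\chi(x/\varepsilon)-\frac{\lambda x}2,\qquad\bar f=(1-\lambda)f_0+\lambda f_1 .$$

They satisfy $0\le f_1-f_0\le\frac52$ and $|f_1'-f_0'|\le1$. The function $f_0$ is $1$-smooth, has slope $-\lambda/2$ on $(-\infty,2]$, and is minimized at $2+\lambda/2$. The function $\bar f$ is $(1/\varepsilon)$-smooth.

### C.1. Proof of Theorem 3

Let $\gamma=2\sigma/5$. In problem 0, every sample is $\gamma f_0$. In problem 1, a sample is $\gamma f_1$ with probability $\lambda$ and $\gamma f_0$ otherwise. The bounds on the value noise and the variance follow from $0\le\gamma(f_1-f_0)\le\sigma$.

In problem 0, trimming changes nothing. The tuned rate is $O(\sigma/T^2)$, and every $x\le1$ has error at least $\gamma\lambda/2$.

In problem 1, deleting mass at most $\lambda/4$ leaves weight at least $3\lambda/4$ on $f_1$. Hence $\ell_A'<0$ on $(-\infty,0]$ and $\ell_A'\ge\gamma\lambda/4$ on $[\varepsilon,\infty)$. It follows that $d_{\lambda/4}\le\varepsilon$, so the tuned rate is $O(\gamma\varepsilon)=O(\sigma/T^2)$. Every $x>1$ has trimmed error at least $\gamma\lambda/8=\lambda\sigma/20$.

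If $x^{\rm out}\le1$ with probability at least $\frac12$ on problem 0, we are done. Otherwise consider problem 1. All $T$ samples equal $\gamma f_0$ with probability $(1-\lambda)^T\ge e^{-2\lambda T}=2\delta$. Hence $x^{\rm out}>1$ with probability at least $\delta$. ∎

### C.2. Proof of Theorem 4

**The Two Problems.** Take $\lambda=\frac12$ and $b=f_0-\bar f$. Then $-\frac54\le b\le0$ and $|b'|\le\frac12$.

Choose a non-decreasing $C^1$ function $\tau$ with $\tau(0)=0$, $\tau(x+\varepsilon)=\tau(x)+\varepsilon$ and $\tau'\le16T$, such that $\tau'$ vanishes outside a fraction $1/(8T)$ of each period. For $\vartheta$ uniform on $[0,\varepsilon]$, let $\tau_\vartheta(x)=\vartheta+\tau(x-\vartheta)$. Then $\tau_\vartheta(x)$ is distributed as $x+J$, where $|J|\le\varepsilon$ and the law of $J$ does not depend on $x$. Define the smooth convex functions

$$F_0(x)=\mathbb Ef_0(x+J),\qquad F_1(x)=\mathbb E\bar f(x+J).$$

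Let $\gamma=\sigma/(20\sqrt T)$. Let $\zeta$ be independent of $\vartheta$, with density $\frac2\sigma\cos^2(\pi z/\sigma)$ on $[-\frac\sigma2,\frac\sigma2]$. The samples of problems 0 and 1 are, respectively,

$$\gamma F_0(x)+\zeta\qquad\text{and}\qquad\gamma F_0(x)-\gamma\,b(\tau_\vartheta(x))+\zeta .$$

Their means are $\gamma F_0$ and $\gamma F_1$, and their derivatives are unbiased by dominated convergence. The value noise is at most $\sigma$ in both problems.

Problem 0 has exact gradients and $d_0\le3$. Problem 1 has gradient noise at most $9\gamma T$ and $d_0\le2\varepsilon$. Both tuned rates are thus $O(\gamma/T^2)$.

We have $F_0'=-\frac14$ on $(-\infty,2-\varepsilon]$ and $F_1'\ge\frac14$ on $[2\varepsilon,\infty)$. Hence each $x\le1$ has error at least $\gamma/8$ in problem 0, and each $x>1$ has error at least $\gamma/8$ in problem 1.

**Indistinguishability.** Consider a hybrid oracle that returns the value of problem 1 and the gradient $\gamma F_0'(x)$. It agrees with problem 1 on all $T$ queries with probability at least $\frac78$.

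Condition on the phases $\vartheta$ and on the algorithm's internal randomness. At each query, the hybrid differs from problem 0 only by a shift of the value by at most $\sigma/(16\sqrt T)$.

The square root of the density of $\zeta$ has a derivative of $L_2$ norm $\pi/\sigma$. Each conditional Hellinger affinity is therefore at least $1-\pi^2/(512T)$. The affinity of the two transcripts is at least $1-\pi^2/512$, so their total variation distance is at most $\pi/16$.

The transcripts of problems 0 and 1 are thus within total variation distance $\frac18+\frac\pi{16}<\frac13$. Hence

$$\Pr\nolimits_0[x^{\rm out}\le1]+\Pr\nolimits_1[x^{\rm out}>1]\ge\tfrac23 .$$

One of the two terms is at least $\frac13$, and $\gamma/8=\sigma/(160\sqrt T)$. ∎

## D. Supporting Lemmas

**Lemma 5 (Bernstein's inequality in Hilbert space; Pinelis, 1994).** *Let $X_t$ be independent centered random vectors in a Hilbert space, with $\|X_t\|\le b$ and $\sum_t\mathbb E\|X_t\|^2\le v$. For $z>0$,*

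$$\Pr\Big[\Big\|\sum_tX_t\Big\|\ge z\Big]\le2\exp\Big(-\frac{z^2}{2v+2bz/3}\Big).$$

**Lemma 6 (Davis's inequality; see Marinelli and Röckner, 2016).** *There is an absolute constant $C$ such that, for any martingale differences $X_t$ in a Hilbert space,*

$$\mathbb E\max_{t\le n}\Big\|\sum_{i\le t}X_i\Big\|\le C\,\mathbb E\Big(\sum_{i\le n}\|X_i\|^2\Big)^{1/2}.$$
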